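\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\labelenumi}{\roman{enumi})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\pw}{\mathrm{pw}}
\newcommand{\psym}{\varphi_{\mathrm{sym}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{What can be learned from pairwise independent\\ and bi-mixing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of classifiers can be learned from i.i.d.~observations, uniformly over all distributions, if and only if its VC dimension is finite. We determine what replaces this criterion when only the dependence between pairs of observations is controlled. For pairwise independent observations, and equally for $\beta$- and $\varphi$-bi-mixing ones, the uniform law of large numbers, the success of empirical risk minimization, and proper agnostic learnability are all equivalent to the absence of certain block designs. For $\alpha$-bi-mixing observations they are equivalent to the existence of brackets in a ball of a reproducing kernel Hilbert space, and these brackets also determine the rate of uniform convergence. The two criteria differ, and both lie strictly between bounded bracketing numbers and finite VC dimension.
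\end{abstract}

\noindent\textbf{Keywords:} Glivenko--Cantelli class, pairwise independence, mixing, block design, kernel

\section{Introduction}

The basic theorem of statistical learning theory says that for i.i.d.~data three properties of a function class coincide: empirical means converge uniformly, empirical risk minimization (ERM) learns the class, and some method learns it. All three are characterized by a finite Vapnik--Chervonenkis (VC) or fat-shattering dimension (see \cite{VC,ABCH}). The proof uses the joint independence of the whole sample. On the other hand, Steinwart, Hush, and Scovel \cite{SHS} showed that support vector machines (SVMs) need much less. Their quantitative analysis uses only \emph{bi-mixing} coefficients, which compare two observations at a time. It rests on Markov's inequality in a Hilbert space, and they report that covering arguments led to worse conditions. This raises two questions. Which classes can be learned when only pairs of observations are controlled? And is the Hilbert space essential?

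We answer both questions, for every mixing coefficient considered in \cite{SHS}. The coefficients fall into exactly two groups. For $\beta$, $\varphi$, and $\psym$, as well as for pairwise independence, the three properties above hold if and only if the class contains no block designs, in the sense of Definition \ref{def-design}. For $\alpha$ and the correlation coefficients $R_p$ they hold if and only if the class can be bracketed by functions from a ball of a reproducing kernel Hilbert space (RKHS). Thus, under the $\alpha$-bi-mixing assumption of \cite{SHS}, every uniform law of large numbers that is true can be proved by bracketing and their Hilbert space argument. Learnability here means agnostic learnability with outputs in the class, or in another fixed class of finite dimension. We do not characterize noise-free learning or learning with unrestricted outputs.

Most earlier uniform laws for dependent data control the whole past and future. Under $\beta$-mixing in this stronger sense the i.i.d.~theory carries over (see \cite{ND,KV}). Classes of finite dimension also satisfy a uniform law along each fixed stationary ergodic process (see \cite{AN,vH}), but there is then no bound on the required sample size. Under pairwise assumptions, Etemadi \cite{Et} proved the strong law for a single function, and rates for kernel smoothers can be found in \cite{JS}. Joffe's construction \cite{Jo} gives pairwise independent samples on which a VC class fails, see Example \ref{ex-lines}. Random measures with small variances, which drive our lower bounds, also underlie Feldman's characterization \cite{Fe} of statistical query complexity, where the same example appears. To our knowledge no necessary and sufficient condition was known for any of the sampling models above.

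Several of our tools are borrowed. To turn a design into a pairwise independent sample we use an energy increment as in \cite{FK}, the counting argument for quasi-random graphs \cite{CGW}, and a version of the correction in \cite{AGM} that is independent of the alphabet size. Our duality argument for brackets is analogous to the one relating limited independence to sandwiching polynomials in \cite{Ba}.

Section \ref{sec-beta} introduces the sampling models and treats pairwise independence and $\beta$-bi-mixing. Section \ref{sec-alpha} treats $\alpha$-bi-mixing and compares the criteria. All proofs are collected in Section \ref{sec-proofs}.

\section{Learnability for Pairwise Independent and $\beta$-Bi-Mixing Samples}\label{sec-beta}

We define uniform laws of large numbers for dependent samples in Subsection \ref{sub-ulln} and learnability in Subsection \ref{sub-risk}. Our first main result is presented in Subsection \ref{sub-design}.

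\subsection{Uniform Laws of Large Numbers for Dependent Samples}\label{sub-ulln}

Throughout, $X$ is a measurable space and $\ca F$ is a non-empty set of measurable functions $X\to[0,1]$. To avoid questions of measurability we assume that $\ca F$ is countable. Sets are identified with their indicator functions. For a signed measure $\nu$ we write $\nu f:=\int f\,d\nu$ and $\|\nu\|_{\ca F}:=\sup_{f\in\ca F}|\nu f|$.

A \emph{sample} is a finite sequence $\ca Z=(Z_1,\dots,Z_n)$ of random variables on a probability space $(\Omega,\ca A,\mu)$. Its empirical measure is $T:=\frac1n\sum_i\delta_{Z_i}$, and its \emph{mean distribution} is $P:=\E T$. For two random variables $U,V$ we consider the coefficients
\begin{align*}
\alpha(U,V)&:=\sup|\mu(A\cap B)-\mu(A)\mu(B)|,\\
\beta(U,V)&:=\tfrac12\sup\textstyle\sum_{i,j}|\mu(A_i\cap B_j)-\mu(A_i)\mu(B_j)|,\\
\varphi(U,V)&:=\sup|\mu(B\,|\,A)-\mu(B)|,\\
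R_p(U,V)&:=\sup\bigl\{|\Cov(g(U),h(V))|:\|g(U)\|_p\le 1,\ \|h(V)\|_p\le1\bigr\},
\end{align*}
and $\psym(U,V):=\sqrt{\varphi(U,V)\varphi(V,U)}$. Here $p\in[2,\infty]$, the events $A$ and partitions $(A_i)$ are taken from $\sigma(U)$, and $B$ and $(B_j)$ are taken from $\sigma(V)$. We have (see \cite{SHS})
\begin{equation}\label{order}
2\alpha\le\beta\le\min\{\varphi,\psym\},\qquad 4\alpha\le R_p\le R_2 .
\end{equation}
If $\xi$ is one of these coefficients, the \emph{$\xi$-level} of a sample is
$$
\xi[\ca Z]:=\frac1n+\frac1{n^2}\sum_{i=1}^n\sum_{j=1}^{i-1}\xi(Z_i,Z_j).
$$
A process is weakly $\xi$-bi-mixing in the sense of \cite{SHS} exactly if the levels of its initial segments tend to $0$. To treat pairwise independence in the same way we also allow the symbol $\xi=\pw$. We put $\pw[\ca Z]:=1/n$ if the $Z_i$ are identically distributed and pairwise independent, and $\pw[\ca Z]:=\infty$ otherwise.

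\begin{definition}
The class $\ca F$ is \emph{$\xi$-Glivenko--Cantelli ($\xi$-GC)} if
$$
\Delta_\xi(a):=\sup\bigl\{\E\|T-P\|_{\ca F}:\ \ca Z\text{ is an $X$-valued sample with }\xi[\ca Z]\le a\bigr\}
$$
tends to $0$ as $a\to0$.
\end{definition}

Recall that $\ca F$ \emph{$\gamma$-shatters} the points $x_1,\dots,x_d$ if there are $s_1,\dots,s_d\in[0,1]$ such that for each $y\in\{0,1\}^d$ some $f\in\ca F$ satisfies $(2y_i-1)(f(x_i)-s_i)\ge\gamma$ for all $i$. We say that $\ca F$ has \emph{finite dimension} if for every $\gamma>0$ the size of such sets is bounded. For classes of sets this is finite VC dimension. We need two known properties of classes of finite dimension. First, $\E\|T-P\|_{\ca F}\to0$ for i.i.d.~samples, uniformly in $P$ (see \cite{ABCH}). Second, for each radius their $L_1(P)$ covering numbers are bounded uniformly in $P$ (see \cite{MV}).

\subsection{Risks and Learnability}\label{sub-risk}

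For a distribution $P$ on $X\times\{0,1\}$ the risk of $f$ is $\ca R_P(f):=\int|y-f(x)|\,dP(x,y)$. For a set $f$ this is the classification error. A \emph{learning method} assigns to every training set, in a measurable way, a function $f_T\in\ca F$. It is an \emph{ERM} if $\ca R_T(f_T)\le\inf_{f\in\ca F}\ca R_T(f)+1/n$.

\begin{definition}
A learning method \emph{$\xi$-learns} $\ca F$ if
$$
\lim_{a\to0}\ \sup_{\xi[\ca Z]\le a}\ \E\Bigl(\ca R_P(f_T)-\inf_{f\in\ca F}\ca R_P(f)\Bigr)=0,
$$
where $\ca Z$ runs over $X\times\{0,1\}$-valued samples and $P$ is the mean distribution of $\ca Z$. If such a method exists, $\ca F$ is \emph{$\xi$-learnable}.
\end{definition}

The following implications hold in all of our models.

\begin{lemma}\label{basic}
If $\ca F$ is $\xi$-GC, then every ERM $\xi$-learns $\ca F$. If $\ca F$ is $\xi$-learnable, then it has finite dimension.
\end{lemma}

\subsection{Designs and the Characterization of Learnability}\label{sub-design}

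The obstruction for i.i.d.~samples is a large set all of whose subsets can be picked out by the class. Under pairwise independence far fewer subsets are enough.

\begin{definition}\label{def-design}
The class $\ca F$ \emph{contains designs} if there are $\e>0$ and $C\ge1$ with the following property. For arbitrarily large $m$ there are points $x_1,\dots,x_N\in X$, not necessarily distinct, and a non-empty finite list $\ca B$ of $m$-element subsets of $\{1,\dots,N\}$, called blocks, such that:
\begin{enumerate}
\item any two distinct indices lie together in at most $C(m/N)^2|\ca B|$ blocks;
\item for each block $B$ there are $f,f'\in\ca F$ with
$$
f(x_i)-f'(x_i)\ge\e\ \text{ for all } i\in B,\qquad \frac1N\sum_{i=1}^N|f(x_i)-f'(x_i)|\le\frac1m .
$$
\end{enumerate}
\end{definition}

Condition i) says that no pair is covered more than a constant times as often as the average pair. Most pairs may be uncovered, and the blocks need not be evenly spread. Condition ii) says that each block is hidden in the difference of two nearly equal functions. We can now state the first main result.

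\begin{theorem}\label{main-beta}
Let $\ca F$ be a countable class of measurable functions $X\to[0,1]$ and let $\xi\in\{\pw,\beta,\varphi,\psym\}$. Then the following statements are equivalent:
\begin{enumerate}
\item $\ca F$ is $\xi$-GC.
\item Every ERM $\xi$-learns $\ca F$.
\item $\ca F$ is $\xi$-learnable.
\item $\ca F$ contains no designs.
\end{enumerate}
\end{theorem}

In particular, a class that can be learned from identically distributed, pairwise independent observations is learned by ERM from non-stationary $\beta$-bi-mixing ones. The proof also shows that a class containing designs cannot be learned by a method with outputs in some other class of finite dimension. It cannot be learned either if only initial segments of stationary ergodic, pairwise independent processes are admitted.

\begin{example}\label{ex-lines}
Let $X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$, and let $\ca F$ consist of their lines and the empty set. The VC dimension is $2$. The lines of one plane satisfy Definition \ref{def-design} with $m=q$, $N=q^2$, and $\e=C=1$, so $\ca F$ is not $\pw$-learnable. In this case a bad sample is easy to find: for independent uniform $U,V\in\mathbb F_q^2$ the points $U+iV$, $i\in\mathbb F_q$, are pairwise independent and collinear (see \cite{Jo}). For a general design no such algebraic structure is available.
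\end{example}

We give two consequences. For a class of sets let $\pi_{\ca F}(t)$ be its growth function, that is, the maximal number of its traces on at most $t$ points.

\begin{corollary}\label{growth}
Every countable class of measurable sets with $\liminf_{t\to\infty}\pi_{\ca F}(t)/t^2=0$ is $\beta$-GC, and hence $\pw$-GC.
\end{corollary}

Example \ref{ex-lines} has $\pi_{\ca F}(t)\le\binom t2+t+1$, so this growth condition is optimal. The second consequence replaces the contraction principle, whose usual proof needs joint independence.

\begin{corollary}\label{compose}
If $\ca F_1,\dots,\ca F_s$ are $\pw$-GC and $\Psi:[0,1]^s\to[0,1]$ is continuous, then $\{\Psi(f_1,\dots,f_s):f_j\in\ca F_j\}$ is $\pw$-GC.
\end{corollary}

\section{Learnability for $\alpha$-Bi-Mixing Samples}\label{sec-alpha}

We now turn to the weakest coefficient, which is the one used for SVMs in \cite{SHS}. Subsection \ref{sub-brackets} introduces the relevant complexity measure. Subsection \ref{sub-alpha} gives the characterization and compares it with the previous one.

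\subsection{Kernel Brackets}\label{sub-brackets}

A \emph{bracket} for $f$ is a pair of functions with $g_-\le f\le g_+$, and its width is $P(g_+-g_-)$. We say that $\ca F$ has \emph{bounded bracketing numbers} if for every $\e>0$ the number of brackets of width at most $\e$ needed to cover $\ca F$ is bounded uniformly over all finitely supported $P$. The next definition bounds the norm of the brackets instead of their number.

\begin{definition}
Let $P$ be a distribution with finite support $S\subset X$ and let $R\ge0$. We denote by $b(P,R)$ the infimum of all $\e$ for which there is a positive semidefinite kernel $k$ on $S$ with $k(x,x)\le1$ such that every $f\in\ca F$ has a bracket on $S$ of width at most $\e$ with $\|g_\pm\|_{H_k}\le R$. Here $H_k$ is the RKHS of $k$ and $\inf\emptyset=\infty$. The class $\ca F$ \emph{has kernel brackets} if $\sup_Pb(P,R)\to0$ as $R\to\infty$.
\end{definition}

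\begin{example}
A class with bounded bracketing numbers has kernel brackets. Indeed, functions $g_1,\dots,g_J$ with values in $[0,1]$ have norm at most $\sqrt J$ for the kernel $\frac1J\sum_jg_j\otimes g_j$. This covers half-spaces in $\R^d$ (see \cite{DGM}), and hence lines in the real plane, in contrast to Example \ref{ex-lines}.
\end{example}

\begin{example}
Let $k$ be a kernel with $k(x,x)\le1$ and let $\Psi:\R\to[0,1]$ be continuous, for instance the clipping function used for SVMs. Then every class of functions $\Psi\circ f$ with $\|f\|_{H_k}\le M$ has kernel brackets. To see this, approximate $\Psi$ on $[-M,M]$ within $\e$ by a polynomial $p$ of degree $d$. The functions $p\circ f\pm\e$ lie in a fixed ball for the kernel $(1+k+\dots+k^d)/(d+1)$.
\end{example}

\subsection{Rates and the Characterization of Learnability}\label{sub-alpha}

The next theorem shows that kernel brackets determine the worst-case deviation for each class and each finitely supported distribution.

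\begin{theorem}\label{rate}
Let $P$ be finitely supported, $a\in(0,1]$, and $n\ge2/a$. We write
$$
\Gamma(P,a):=\inf_{R\ge0}\bigl(b(P,R)+R\sqrt a\bigr).
$$
Then
$$
\tfrac14\Gamma(P,a)-\sqrt a\ \le\ \sup_{\ca Z}\E\|T-P\|_{\ca F}\ \le\ 4\,\Gamma(P,a),
$$
where $\ca Z$ runs over all samples of length $n$ with mean distribution $P$ and $\alpha[\ca Z]\le a$.
\end{theorem}

Note that $\sqrt a$ is the order of the deviation of a single function. Our second main result is the counterpart of Theorem \ref{main-beta}.

\begin{theorem}\label{main-alpha}
Let $\ca F$ be a countable class of measurable functions $X\to[0,1]$, and let $\xi=\alpha$ or $\xi=R_p$ with $p\in[2,\infty]$. Then the following statements are equivalent:
\begin{enumerate}
\item $\ca F$ is $\xi$-GC.
\item Every ERM $\xi$-learns $\ca F$.
\item $\ca F$ is $\xi$-learnable.
\item $\ca F$ has kernel brackets.
\end{enumerate}
\end{theorem}

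Finally, the two criteria differ from each other and from the classical ones.

\begin{theorem}\label{strict}
Each of the following properties implies the next: bounded bracketing numbers, kernel brackets, no designs, finite dimension. None of these implications can be reversed, even for classes of sets.
\end{theorem}

Consequently, some classes can be learned from all $\beta$-bi-mixing samples but not from $\alpha$-bi-mixing ones. For others the Hilbert space argument succeeds although no bounded system of brackets exists.

\section{Proofs}\label{sec-proofs}

\subsection{Proofs from Subsection \ref{sub-risk}}

We begin with three observations. First, applying a measurable map to all observations does not increase any level. Second, $[0,1]$-valued functions of $Z_i$ and $Z_j$ have covariance at most $\alpha(Z_i,Z_j)$, as one sees by integrating over level sets. For such $f$ this gives
\begin{equation}\label{var}
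\E(Tf-Pf)^2\le2\,\xi[\ca Z].
\end{equation}
Third, in the definition of $\Delta_\xi(a)$ it suffices to consider samples with finitely many values. Indeed, by monotone convergence it is enough to bound the deviation over finite subclasses $\ca F_0$. For these and $\eta>0$ there is a measurable $\psi:X\to X$ with finite range and $|f\circ\psi-f|\le\eta$ for all $f\in\ca F_0$.

\begin{proof}[Proof of Lemma \ref{basic}]
Fix $x_0\in X$ and put $\psi(x,1):=x$ and $\psi(x,0):=x_0$. Then
$$
|y-f(x)|=y+f(x)-2f(\psi(x,y))+2(1-y)f(x_0).
$$
For samples of level at most $a$ we obtain $\E\sup_f|\ca R_T(f)-\ca R_P(f)|\le3\Delta_\xi(a)+3\sqrt{2a}$. The excess risk of an ERM is at most twice this supremum plus $1/n$, which proves the first assertion.

Now suppose that $x_1,\dots,x_d$ are $\gamma$-shattered. Draw $y\in\{0,1\}^d$ uniformly and take $n$ i.i.d.~observations from the uniform distribution on the points $(x_i,y_i)$. On average over $y$, the best risk in $\ca F$ is at most $\frac12-\gamma$, while every method has risk at least $\frac12(1-\frac nd)$. If $d$ can be arbitrarily large, $\ca F$ is therefore not $\xi$-learnable.
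\end{proof}

\subsection{Proofs from Subsection \ref{sub-design}}

The first two lemmas show that the absence of designs is sufficient. The counting argument in the first one is adapted from \cite{ABCH}.

\begin{lemma}\label{dim}
If $\ca F$ contains no designs, then it has finite dimension.
\end{lemma}

\begin{proof}
Suppose that $\ca F$ $\gamma$-shatters $d$ points for every $d$, and fix $m\ge1/\gamma$. Round the values of the shattering functions down to multiples of $1/(2m)$, of which there are $L:=2m+1$. Call two values \emph{separated} if they differ by at least $2\gamma-1/(2m)$. We obtain $2^d$ vectors, any two of which are separated in some coordinate. A \emph{cube} of a set $\ca V$ of these vectors is a set $I$ of coordinates, with two separated values for each, such that all $2^{|I|}$ combinations occur in $\ca V$.

We claim that $|\ca V|\ge(3dL^2)^j$ implies that $\ca V$ has at least $2^j$ cubes. For $j=0$ there is the empty cube. For $j\ge1$ form at least $|\ca V|/3$ disjoint pairs of vectors. At least $(3dL^2)^{j-1}$ of them are separated in the same coordinate $i$ by the same two values. Their lower members have at least $2^{j-1}$ cubes, and so have their upper members. None of these cubes involves $i$, and each cube common to both families yields a further cube by adding $i$. This proves the claim.

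Take $j=\lfloor d/\log_2(3dL^2)\rfloor$ and $N:=2m^2$. There are at most $(dL^2+1)^N$ cubes with fewer than $N$ coordinates, so for large $d$ there is a cube with $N$ coordinates. Let the blocks be all $m$-subsets of these. Let $f'$ realize all lower values, and let $f$ realize the upper values exactly on the block $B$. Then $f-f'\ge2\gamma-1/m\ge\gamma$ on $B$, and the average of $|f-f'|$ is at most $m/N+1/(2m)=1/m$. Hence $\ca F$ contains designs with $\e=\gamma$ and $C=1$.
\end{proof}

\begin{lemma}\label{equi}
Assume that $\ca F$ contains no designs, and let $\e\in(0,1)$. Then there are $\gamma,a>0$ such that every finite-valued sample with $\beta[\ca Z]\le a$ satisfies
$$
\E\sup\bigl\{T|f-f'|:\ f,f'\in\ca F,\ P|f-f'|\le\gamma\bigr\}\le3\e .
$$
\end{lemma}

\begin{proof}
Assume the contrary. For $m\ge2$ take a sample violating the inequality with $\gamma:=1/(2m)$ and $a:=\e^3/(64m^2)$. Call a set $\{f-f'\ge\e\}$ \emph{thin} if $P|f-f'|\le\gamma$. Let $D$ be a thin set of maximal empirical measure. Since $T|f-f'|\le\e+2T(D)$ for all admissible pairs, we have $\E T(D)>\e$. Hence the event $A:=\{T(D)\ge\e/2\}$ has probability at least $\e/2$.

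Let $\Lambda:=\E(T\otimes T)$. By the definition of $\beta$, the measures $\Lambda$ and $P\otimes P$ differ by at most $2a$ on every set. The set $G$ of points at which $\Lambda>2P\otimes P$ therefore satisfies $\Lambda(G)\le4a$.

On $A$, draw $m$ points independently from $T(\,\cdot\,|D)$. The sub-probability law of any two of them is at most $4\e^{-2}\Lambda$. So the probability that $A$ occurs and some pair lies in $G$ is at most $16m^2a/\e^2=\e/4$. Now condition on the event that $A$ occurs and no pair lies in $G$. We obtain a random $m$-tuple which always lies in a thin set, and whose two-dimensional marginals are at most $C_0P\otimes P$, where $C_0:=32/\e^3$.

List each $x$ in the support of $P$ exactly $\lceil MP(\{x\})\rceil$ times, giving $x_1,\dots,x_N$. For large $M$ we have $N\le2M$, and the uniform distribution on the list is at most $2P$. Replace each entry of the tuple by an independent, uniformly chosen index of one of its copies. For large $M$ these indices are distinct with probability at least $1/2$, and we condition on this event. The resulting random block satisfies ii) of Definition \ref{def-design}, and it contains two given indices with probability at most $2m^2C_0/M^2\le8C_0(m/N)^2$. Approximating its law by a rational one yields a list of blocks with $C=16C_0$. Since $C$ does not depend on $m$, this is a contradiction.
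\end{proof}

For the converse we need some notation. By a \emph{random measure} $Q$ we mean a random probability measure with finitely many possible values, each of finite support. Writing $P:=\E Q$, we define
\begin{align*}
v(Q)&:=\sup_{|g|\le1}\Var(Qg), & e(Q)&:=\text{mass of }\bigl(\E(Q\otimes Q)-2P\otimes P\bigr)^+,\\
v_2(Q)&:=\sup_{Pg^2\le1}\Var(Qg), & \osc(Q)&:=\E\sup_{f,f'\in\ca F}(Q-P)(f-f').
\end{align*}
Thus $v$ measures how well a fixed function can detect the randomness of $Q$, and $\osc$ measures how well the class $\ca F$ can. The next lemma removes from the blocks of a design the part that is visible to fixed functions.

\begin{lemma}\label{quiet}
If $\ca F$ contains designs, then there is a sequence of random measures on $X$ along which $v\to0$ and $e\to0$, while $\osc$ is bounded away from $0$.
\end{lemma}

\begin{proof}
Take a design with large $m$. We work on $\{1,\dots,N\}$ with the uniform distribution $U$. Mapping $i$ to $x_i$ afterwards preserves $\osc$ and does not increase $v$ or $e$. Let $B$ be a uniformly chosen block and $q:=\frac Nm\eins_B$. Then $\E q(i)q(j)\le C$ for $i\ne j$, and summing over $j$ gives $\E q(i)\le Cm/(m-1)\le2C$.

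For a partition $\ca C$ let $\Pi_{\ca C}$ be the conditional expectation with respect to $U$. If $\ca C$ has at most $m$ cells, then
$$
\E\|\Pi_{\ca C}q\|_{L_2(U)}^2=\sum_{c\in\ca C}\frac{\E\,(U(q\eins_c))^2}{U(c)}\le\sum_{c\in\ca C}\Bigl(C\,U(c)+\frac{2C}m\Bigr)\le3C .
$$
Starting from the trivial partition, we make $s:=\lfloor\log_2m\rfloor$ refinements. In each step we split all cells according to a deterministic $g\in\{-1,1\}^N$ that maximizes
\begin{equation}\label{incr}
\E\bigl\|\Pi_{\ca C}\bigl((q-\Pi_{\ca C}q)g\bigr)\bigr\|_{L_2(U)}^2 .
\end{equation}
If $\ca C'$ is the refined partition, then $g$ is $\ca C'$-measurable. Hence (\ref{incr}) is at most
$$
\E\|\Pi_{\ca C'}q-\Pi_{\ca C}q\|^2=\E\|\Pi_{\ca C'}q\|^2-\E\|\Pi_{\ca C}q\|^2 .
$$
For one of the partitions, (\ref{incr}) is therefore at most $\eta:=3C/s$ for all sign vectors $g$, and by convexity for all $|g|\le1$. We fix this partition and put
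$$
\bar q:=\Pi_{\ca C}q,\qquad K:=6C,\qquad h:=(q-\bar q)\eins_{\{\bar q\le K\}},\qquad Q:=\Bigl(1+\frac h{3K}\Bigr)U .
$$
Since $Uh=0$ and $h\ge-K$, this is a random probability measure, and $P:=\E Q\ge\frac23U$. The set $\{\bar q\le K\}$ is a union of cells, so $|U(hg)|\le\|\Pi_{\ca C}((q-\bar q)g)\|_{L_2(U)}$. It follows that $v(Q)\le\eta$ and that $|(P-U)g|\le\sqrt\eta$ for $|g|\le1$.

For $i\ne j$ we have $\E h(i)h(j)\le C+K^2$ and $|\E h|\le K$, and hence $\Cov(h(i),h(j))\le3K^2$. Off the diagonal this gives
$$
\E(Q\otimes Q)-P\otimes P\le\tfrac13\,U\otimes U\le P\otimes P .
$$
All atoms of $Q$ are at most $2/m$, so the diagonal has mass at most $2/m$. Thus $e(Q)\le2/m$.

Finally, $\E\,U(q\eins_{\{\bar q>K\}})=\E\,U(\bar q\eins_{\{\bar q>K\}})\le3C/K=1/2$. The functions $f,f'$ belonging to $B$ therefore satisfy $\E\,U(h(f-f'))\ge\e/2-K/m$. We conclude that
$$
\osc(Q)\ge\frac\e{6K}-\frac1{3m}-\sqrt\eta ,
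$$
and the assertion follows by letting $m\to\infty$.
\end{proof}

Two draws from such a $Q$ may still be far from independent in total variation. The following lemma cancels their dependence by mixing with a second law, and then removes the remaining error exactly.

\begin{lemma}\label{exact}
For all $n\ge2$ and $\tau>0$ there is an $\eta>0$ with the following property. If $Q$ is a random measure with mean $P$ and $v(Q),e(Q)\le\eta$, then there is an exchangeable law $\nu$ of $n$ pairwise independent variables with marginal $P$ such that
$$
\nu(A)\ge\tfrac12\,\E Q^n(A)-\tau\qquad\text{for all events }A .
$$
\end{lemma}

\begin{proof}
We work on the support of $P$. The symbol $o(1)$ refers to $\eta\to0$ for fixed $n$, uniformly in everything else.

\emph{Cancellation.} Let $w$ be the density of $\E(Q\otimes Q)$ with respect to $P\otimes P$, and put $W:=\min\{w,2\}-1$. Then $W$ is symmetric, $|W|\le1$, and $\|w-1-W\|_{L_1}\le\eta$. For $|g|,|g'|\le1$ we thus have
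$$
\Bigl|\iint W(z,z')g(z)g'(z')\,dP(z)\,dP(z')\Bigr|\le|\Cov(Qg,Qg')|+\eta\le2\eta .
$$
Consequently, for every simple graph with a non-empty edge set $H$, the integral of $\prod_{ij\in H}W(z_i,z_j)$ under the product measure is at most $2\eta$ in absolute value. To see this, fix all variables except the two ends of one edge.

Let $\lambda^-$ be the non-negative measure with density $\prod_{i<j}(1-W(z_i,z_j))$ with respect to $P^n$. The density of its first two coordinates is $(1-W)(1+\sum_H\pm V_H)$. Here $H$ runs over the non-empty edge sets not containing $\{1,2\}$, and $V_H(z_1,z_2)$ is the integral of $\prod_{ij\in H}W(z_i,z_j)$ over $z_3,\dots,z_n$. The integral of $V_H^2$ corresponds to two copies of $H$ glued at the vertices $1$ and $2$. This graph is simple, so $\|V_H\|_{L_2}^2\le2\eta$. Hence the exchangeable measure
$$
\lambda:=\tfrac12(\E Q^n+\lambda^-)
$$
has a pair density $p$ with $\|p-1\|_{L_1}\le s^2$ for some $0<s=o(1)$.

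\emph{Trimming.} The set $\{p>1+s\}$ has mass at most $(1+1/s)s^2$ under $p$. We delete from $\lambda$ all tuples with a pair in this set. This removes mass $o(1)$ and leaves a pair density that is at most $1+s$ everywhere. The one-dimensional density is then at most $1+s$ and has integral $1+o(1)$. So it is at least $1-o(1)$ outside a set $E$ with $P(E)=o(1)$.

Next we delete all tuples that meet $E$. This again removes mass $o(1)$, and outside $E$ it lowers the one-dimensional density by at most $n(1+s)P(E)=o(1)$. Let $\lambda'$ be the remaining measure and $P':=P(\,\cdot\,|E^c)$. Let $p_0$ be the mass of $\lambda'$, and let $p_1,p_2$ be its one- and two-dimensional densities with respect to $P'$. Uniformly on $E^c$ we then have
$$
p_0=1+o(1),\qquad p_1=1+o(1),\qquad p_2\le1+o(1).
$$

\emph{Correction.} The function
$$
\psi(z):=\sum_i\bigl(p_1(z_i)-p_0\bigr)+\sum_{i<j}\bigl(p_2(z_i,z_j)-p_1(z_i)-p_1(z_j)+p_0\bigr)
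$$
is bounded above by some $\zeta=o(1)$. Each summand has $P'$-mean zero in each of its variables. Integrating out all but two variables therefore turns $\psi$ into $p_2-p_0$. It follows that $\lambda'+(\zeta-\psi)(P')^n$ dominates $\lambda'$ and has pair marginals $(p_0+\zeta)P'\otimes P'$. After normalization it is pairwise independent with marginal $P'$.

Finally, we replace each coordinate independently, with probability $P(E)$, by a fresh draw from $P(\,\cdot\,|E)$. The resulting law $\nu$ is exchangeable and pairwise independent with marginal $P$, and $\nu\ge(1-o(1))\lambda'$. Since $\lambda'(A)\ge\frac12\E Q^n(A)-o(1)$, the assertion follows.
\end{proof}

The last lemma passes from a failure of uniform convergence to a failure of every learning method. The idea is to hide the true distribution among several symmetric alternatives.

\begin{lemma}\label{decoy}
Let $\ca F$ have finite dimension, and consider a sequence of random measures on $X$ along which $\osc$ is bounded away from $0$.
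\begin{enumerate}
\item If $v\to0$ and $e\to0$, then $\ca F$ is not $\pw$-learnable.
\item If $v_2\to0$, then $\ca F$ is not $R_2$-learnable.
\end{enumerate}
\end{lemma}

\begin{proof}
Passing to a subsequence, we find an $\e>0$ such that all members $Q$ satisfy $\E\sup_f(Q-P)f\ge2\e$, or all satisfy $\E\sup_f(P-Q)f\ge2\e$. We treat the first case. The second follows by exchanging the labels.

Choose $r\ge2$ such that every i.i.d.~sample of length $r$ has expected deviation at most $\e$ over $\ca F$. Let $Q_1,\dots,Q_r$ be independent copies of $Q$ with average $\bar Q$. Drawing one point from each $Q_j$ gives an i.i.d.~sample from $P$, so Jensen's inequality shows $\E\|\bar Q-P\|_{\ca F}\le\e$.

For a distribution $\rho$ on $X$ put $\rho^*:=\frac12(P\otimes\delta_0+\rho\otimes\delta_1)$. Then $\ca R_{\rho^*}(f)=\frac12-\frac12(\rho-P)f$. Fix a learning method and $n\ge2$, and train the method on $n$ conditionally independent draws from $\bar Q^*$. Given only $Q_j$, each draw has law $P_j^*$, where $P_j:=P+(Q_j-P)/r$. The excess risk for this law is
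$$
\ca E_j=\frac1{2r}\Bigl(\sup_{f\in\ca F}(Q_j-P)f-(Q_j-P)f_T\Bigr)\in[0,1].
$$
All $\ca E_j$ have the same expectation, so averaging over $j$ gives
$$
\E\ca E_1\ge\frac1{2r}\bigl(2\e-\E(\bar Q-P)f_T\bigr)\ge\frac\e{2r}.
$$
We fix a value of $Q_1$ for which this bound holds conditionally.

Now $\bar Q^*$ is a random measure with mean $P_1^*\ge\frac{r-1}{2r}P\otimes\delta_1$. Its covariance measure is $c\,(\E(Q\otimes Q)-P\otimes P)$, placed on the label $1$, where $c:=\frac{r-1}{4r^2}\le(\frac{r-1}{2r})^2$. Hence its quantities $v$, $v_2$, and $e$ are at most those of $Q$.

In case ii) the training sample has $R_2$-level at most $1/n+v_2(Q)$. This can be made arbitrarily small while the expected excess risk stays at least $\e/(2r)$. In case i) we take $Q$ far enough along the sequence to apply Lemma \ref{exact} to $\bar Q^*$ with $\tau:=\e/(8r)$. Integrating over the level sets of $\ca E_1$, we obtain for every $n$ a pairwise independent sample with marginal $P_1^*$ and expected excess risk at least $\e/(8r)$.
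\end{proof}

\begin{proof}[Proof of Theorem \ref{main-beta}]
$i)\Rightarrow ii)\Rightarrow iii)$. This follows from Lemma \ref{basic}.

$iii)\Rightarrow iv)$. Since $\xi[\ca Z]\le\pw[\ca Z]$, the class is $\pw$-learnable, and it has finite dimension by Lemma \ref{basic}. By Lemmas \ref{quiet} and \ref{decoy} it contains no designs.

$iv)\Rightarrow i)$. By (\ref{order}) it suffices to treat $\xi=\beta$ and finite-valued samples. Given $\e$, take $\gamma\le\e$ as in Lemma \ref{equi}. By Lemma \ref{dim} the class contains an $L_1(P)$-net of radius $\gamma$ with at most $J$ elements, where $J$ does not depend on $P$. If $f'$ is the element nearest to $f$, then
$$
|(T-P)f|\le|(T-P)f'|+T|f-f'|+\gamma .
$$
Using (\ref{var}) we find $\Delta_\beta(a)\le J\sqrt{2a}+4\e$ for all small $a$.
\end{proof}

Let us also justify the two remarks after the theorem. If the outputs lie in another class of finite dimension, we choose $r$ in Lemma \ref{decoy} for that class and use the positive part of the excess risk. To obtain a stationary ergodic process, we apply Lemma \ref{exact} with length $2n$, concatenate independent copies, and start at a uniform position in the first copy. The process is pairwise independent, and its first $n$ terms lie in one copy with probability greater than $1/2$.

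\begin{proof}[Proof of Corollary \ref{growth}]
The VC dimension is at most some $d\ge1$. By \cite{HLW} there is a prediction rule with the following property: for every distribution and every $f\in\ca F$, when trained on $s$ i.i.d.~points labeled by $f$, it errs at a fresh point with probability at most $2d/s$.

Suppose that $\ca F$ contains designs. Fix $t\ge2$, put $s:=40dt$, and take a design with $m\ge30s$. Draw a uniform block with its sets $f,f'$, and two distinct uniform indices $i_1,i_2$ from it. Independently, draw $s$ training indices and indices $i_3,\dots,i_t$ uniformly from $\{1,\dots,N\}$.

With probability at least $1-s/m$, the sets $f$ and $f'$ agree on the training points and yield the same predictor. With probability at least $1/3$, the predictor obtained from $f$ takes the same value at $x_{i_1}$ and $x_{i_2}$. With probability at least $1-4dt/s=9/10$, neither $f$ nor $f'$ is mispredicted at $x_{i_3},\dots,x_{i_t}$. Since $f=1$ and $f'=0$ on the block, the following event has probability at least $1/5$: some member of $\ca F$ is mispredicted exactly at the positions $1,2$ among $1,\dots,t$.

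The law of $(i_1,i_2)$ is at most $2C$ times the uniform law. If all indices are independent and uniform, the event therefore has probability at least $1/(10C)$. By symmetry the same holds for each pair of positions. The trace of a set on the $s+t$ points determines where it is mispredicted, so different pairs require different traces. Hence $\pi_{\ca F}((40d+1)t)\ge\binom t2/(10C)$ for all $t$. As $\pi_{\ca F}$ is monotone, this contradicts the assumption, and Theorem \ref{main-beta} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{compose}]
For $\e>0$ there is an $L\ge1$ with $|\Psi(u)-\Psi(u')|\le\e+L\sum_j|u_j-u_j'|$. By Theorem \ref{main-beta}, Lemmas \ref{dim} and \ref{equi} apply to each $\ca F_j$. We use the latter with $\e/(Ls)$ and repeat the proof of $iv)\Rightarrow i)$ with the image under $\Psi$ of the product of the $s$ nets.
\end{proof}

\subsection{Proofs from Subsection \ref{sub-alpha}}

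We use two forms of Grothendieck's theorem (see \cite{Pi}). The first, which is also used in \cite{SHS}, states that random vectors $U,V$ in the unit ball of a Hilbert space satisfy
\begin{equation}\label{groth}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le4K_G\,\alpha(U,V)\le8\,\alpha(U,V).
\end{equation}
The second states that for a finite set $S$ and a linear map $u$ from $\ell_\infty(S)$ to a Hilbert space there is a distribution $\rho$ on $S$ with
\begin{equation}\label{little}
\|ug\|^2\le\tfrac\pi2\|u\|^2\,\rho g^2\qquad\text{for all }g .
\end{equation}
For a signed measure $\nu$ we write $\|\nu\|_k:=(\iint k\,d\nu\,d\nu)^{1/2}=\sup\{\nu g:\|g\|_{H_k}\le1\}$.

\begin{proof}[Proof of Theorem \ref{rate}]
Brackets of width $\e$ and norm $R$ give $\|T-P\|_{\ca F}\le\e+R\|T-P\|_k$. Applying (\ref{groth}) to the feature map of $k$ yields $\E\|T-P\|_k^2\le16a$. This proves the upper bound.

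For the lower bound let $S$ be the support of $P$. Let $D$ be the maximum of $\E\|Q-P\|_{\ca F}$ over all random measures $Q$ on $S$, not necessarily of mean $P$, that satisfy
$$
\E(Qg-Pg)^2\le a\qquad\text{for all }g\in\{-1,1\}^S .
$$
This is a linear problem over the convex hull of a compact finite-dimensional set, and $Q=P$ is strictly feasible. Hence the maximum is attained, and there are Lagrange multipliers $\lambda_g\ge0$ such that every distribution $\rho$ on $S$ satisfies
$$
\|\rho-P\|_{\ca F}\le D+\sum_g\lambda_g\bigl((\rho g-Pg)^2-a\bigr).
$$
Let $k:=\sum_g\lambda_g\,g\otimes g/\sum_g\lambda_g$, or $k:=1$ if all multipliers vanish. Then $\|\rho-P\|_k\le\sqrt a$ implies $\|\rho-P\|_{\ca F}\le D$. By shrinking $\rho$ towards $P$ we obtain
$$
\|\rho-P\|_{\ca F}\le D+R\|\rho-P\|_k\quad\text{for all }\rho,\qquad R:=D/\sqrt a .
$$
For $f\in\ca F$ the minimax theorem now gives
$$
\min_{\|g\|_{H_k}\le R}\ \max_\rho\,(\rho-P)(f-g)=\max_\rho\bigl((\rho-P)f-R\|\rho-P\|_k\bigr)\le D .
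$$
Take a minimizer $g$, and put $c:=\max_S(f-g)$ and $g_+:=g+c$. Then $g_+\ge f$, $P(g_+-f)\le D$, and $|c|\le1+R$. For the kernel $(1+k)/2$ the norm of $g_+$ is at most $2R+2$. The same argument for $-f$ gives a lower bracket. Thus $b(P,2R+2)\le2D$, and
$$
\Gamma(P,a)\le4D+2\sqrt a .
$$

Let $Q$ attain $D$. The total variation distance between $\E Q$ and $P$ is at most $\sqrt a/2$. A maximal coupling provides a Markov kernel that maps $\E Q$ to $P$ and moves mass at most $\sqrt a/2$. Applying it to $Q$, we obtain a random measure $Q'$ with
\begin{equation}\label{witness}
\E Q'=P,\qquad v(Q')\le a,\qquad\E\|Q'-P\|_{\ca F}\ge\tfrac14\Gamma(P,a)-\sqrt a .
\end{equation}
Conditionally independent draws from $Q'$ have $\alpha(Z_i,Z_j)\le a/4$ for $i\ne j$, so their level is at most $a$. By Jensen's inequality $\E\|T-P\|_{\ca F}\ge\E\|Q'-P\|_{\ca F}$, which completes the proof.
\end{proof}

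\begin{proof}[Proof of Theorem \ref{main-alpha}]
$iv)\Rightarrow i)\Rightarrow ii)\Rightarrow iii)$. This follows from Theorem \ref{rate}, the reduction to finite-valued samples, (\ref{order}), and Lemma \ref{basic}.

$iii)\Rightarrow iv)$. The class is $R_2$-learnable by (\ref{order}) and has finite dimension by Lemma \ref{basic}. Suppose that it has no kernel brackets. Then there is an $\e\in(0,1)$ such that for each $R\ge1$ some $P$ has $b(P,R)\ge\e$. For $a:=(\e/R)^2$ this implies $\Gamma(P,a)\ge\e$. Comparing with one fixed $f\in\ca F$, we see that $Q'$ in (\ref{witness}) satisfies $\osc(Q')\ge\e/4-2\sqrt a$.

By (\ref{little}), applied to $g\mapsto Q'g-Pg$, there is a distribution $\rho$ with $\Var(Q'g)\le2a\,\rho g^2$ for all $g$. Hence $Q'':=(Q'+\rho)/2$ satisfies $v_2(Q'')\le a$ and $\osc(Q'')=\osc(Q')/2$. Letting $R\to\infty$, we obtain a contradiction to Lemma \ref{decoy}.
\end{proof}

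\begin{proof}[Proof of Theorem \ref{strict}]
The first implication was shown in Subsection \ref{sub-brackets}. The second follows from Theorems \ref{main-beta} and \ref{main-alpha}, since $\alpha$-GC implies $\beta$-GC. The third is Lemma \ref{dim}, and it is strict by Example \ref{ex-lines}.

\emph{A class with no designs and no kernel brackets.} By \cite{LPS}, for arbitrarily large $D$ there is a $D$-regular graph of girth greater than $8$ all of whose eigenvalues, except the largest, are at most $2\sqrt D$ in absolute value. Let $X$ be the disjoint union of one such graph for each of these $D$, and let $\ca F$ consist of the neighborhoods of the vertices.

Given $t$ points, choose a pair in each trace with at least two elements. Different traces give different pairs. The pairs form no $4$-cycle, since this would produce a cycle of length at most $8$ in $X$. Hence $\pi_{\ca F}(t)=O(t^{3/2})$, and $\ca F$ contains no designs by Corollary \ref{growth} and Theorem \ref{main-beta}.

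On the other hand, let $Q$ be uniform on the neighborhood of a uniform vertex of one graph. Then $v(Q)\le4/D$, so conditionally independent draws have $\alpha$-level at most $1/n+1/D$. They all lie in one member of $\ca F$, whose measure is at most $1/D$ because the graph has more than $D^2$ vertices. Thus $\ca F$ is not $\alpha$-GC.

\emph{A class with kernel brackets and unbounded bracketing numbers.} The construction is inspired by the gap between the vector chromatic number and the chromatic number \cite{FLS}. Let $\theta$ be uniform on $\{-1,1\}^d$, and let $x$ be a noisy copy obtained by flipping each coordinate independently with probability $1/4$. By reverse hypercontractivity \cite{MORSS}, for $\delta\in(0,1/2]$ there is a $c>0$, independent of $d$, such that $\mu(\theta\in A,\,x\in B)>c$ whenever $A$ and $B$ have density at least $\delta/2$.

Fix an integer $D\ge6/(c\delta)$ and put $N:=2^d$. For every $\theta$ let $S_\theta=\{x_{\theta,1},\dots,x_{\theta,D}\}$ consist of independent noisy copies of $\theta$. If a set $G$ has density at most $3/4$, then for all but $\delta N/2$ values of $\theta$ a noisy copy misses $G$ with probability at least $c$. By a union bound, the probability that some such $G$ contains $S_\theta$ for more than $\delta N$ values of $\theta$ is at most $4^Ne^{-cD\delta N/2}\le(4e^{-3})^N$.

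Write $\Phi(x):=x/\sqrt d$ and $e_{\theta,j}:=\Phi(x_{\theta,j})-\Phi(\theta)/2$. Call $\theta$ \emph{good} if
\begin{itemize}
\item[(a)] $\sum_j\langle e_{\theta,j},u\rangle^2\le\|u\|^2$ for all $u$;
\item[(b)] $S_\theta\cap S_{\theta'}=\emptyset$ for all $\theta'\ne\theta$ with $\|\Phi(\theta)-\Phi(\theta')\|\le1/2$.
\end{itemize}
As $d\to\infty$, the Gram matrix of $e_{\theta,1},\dots,e_{\theta,D}$ tends in probability to $\frac34$ times the identity. The probability that (b) fails is at most $D^2$ times the probability that two successive noise steps have correlation at least $7/8$ with $\theta$. This tends to $0$, since the expected correlation is $1/4$. For large $d$ we can therefore fix an outcome in which at least $N/2$ values of $\theta$ are good, and no set of density at most $3/4$ contains $S_\theta$ for more than $\delta N$ values. We also require $D/N\le1/4$.

Let $X$ be the disjoint union of these cubes for $\delta=1/2,1/3,\dots$, with $\Phi$ mapping them to mutually orthogonal spaces. Let $\ca F$ consist of the sets $S_\theta$ with $\theta$ good. Under the uniform distribution on one cube, a bracket of width $1/2$ for some $S_\theta$ has a set $\{g_+\ge1\}$ of density at most $3/4$. So at least $1/(2\delta)$ brackets are needed, and the bracketing numbers are unbounded.

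It remains to construct kernel brackets. Fix a finitely supported $P$ and $\eta>0$. The operator $P(\Phi\otimes\Phi)$ has trace $1$. Let $V$ be the span of its eigenvectors with eigenvalue greater than $\eta$, so that $\dim V\le1/\eta$. Let $u_\theta$ be the component of $\Phi(\theta)$ orthogonal to $V$.

If $\|u_\theta\|\ge1/8$, then (a) shows that $\langle\Phi(x),u_\theta\rangle\ge\|u_\theta\|^2/4$ for all $x\in S_\theta$ outside a set $E\subset S_\theta$ of at most $16/\|u_\theta\|^2\le1024$ points. Hence
$$
\eins_E\ \le\ \eins_{S_\theta}\ \le\ \eins_E+16\,\|u_\theta\|^{-4}\langle\Phi,u_\theta\rangle^2
$$
is a bracket of width at most $1024\eta$. The function $\eins_E$ has norm at most $32$ for the kernel $\eins_{\{x=x'\}}$. The last summand has norm at most $1024$ for the kernel $\langle\Phi(x),\Phi(x')\rangle^2$.

For the remaining $\theta$, cover the unit ball of $V$ by $J\le17^{1/\eta}$ balls of radius $1/8$. Each such $\Phi(\theta)$ is within $1/4$ of a center. By (b), the corresponding sets split into $J$ families of pairwise disjoint sets. For each family the kernel $\sum_\theta\eins_{S_\theta}\otimes\eins_{S_\theta}$ is bounded by $1$, and each member is its own bracket with norm at most $1$. For the average of all $J+2$ kernels, all these brackets have norm at most some $R$ depending only on $\eta$. Thus $\sup_Pb(P,R)\le1024\eta$.
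\end{proof}

\end{document}
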